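\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\p}{\partial}
\newcommand{\ex}{\mathrm e}
\newcommand{\ed}{\mathrm d}
\newcommand{\D}{\mathrm D}
\newcommand{\pn}{\partial_{\mathbf n}}
\newcommand{\bA}{\mathbb A}
\newcommand{\bL}{\mathbb L}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\DD}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\newcommand{\RR}{\mathcal R}
\newcommand{\XX}{\mathcal X}
\newcommand{\ZZ}{\mathcal Z}
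\newcommand{\form}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\begin{document}
\title[A direct proof of stabilization to trajectories]{A direct proof of stabilization to trajectories for parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Phan and Rodrigues on the local exponential stabilization of semilinear parabolic equations to a trajectory, by a Riccati feedback acting through finitely many internal or boundary actuators in a prescribed region. As in their work, the linearized coefficients are bounded in time in suitable norms, the nonlinearity obeys a quadratic estimate, and the actuators satisfy an approximation condition. Neither null controllability nor dynamic programming is used. One inequality for the adjoint operator on the half-line, proved here, yields the feedback through the Riesz representation theorem. For actuators attached to a uniform partition, a number polynomial in the size of the coefficients is shown to suffice.
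\end{abstract}

\maketitle

{\tiny\tableofcontents}

\section{Introduction}
Let $\Omega\subset\R^d$ be a bounded connected open set with smooth boundary $\Gamma$, and let $\nu>0$. This paper deals with the two control systems
\begin{align}
\p_ty-\nu\Delta y+f(y,\nabla y)+\textstyle\sum_{i=1}^Mu_i\Phi_i&=0,& y|_\Gamma&=g,\label{sys-i}\\
\p_ty-\nu\Delta y+f(y,\nabla y)&=0,& y|_\Gamma&=g+\textstyle\sum_{i=1}^Mu_i\Psi_i,\label{sys-b}
\end{align}
where the actuators $\Phi_i$ and $\Psi_i$ may be confined to a small open subset of $\Omega$ or of $\Gamma$, fixed in advance. Given $\lambda>0$ and an uncontrolled solution $\hat y$, one looks for a feedback such that
\begin{equation}\label{goal}
|y(t)-\hat y(t)|_{H^1}^2\le C\ex^{-\lambda t}|y(0)-\hat y(0)|_{H^1}^2,\qquad t\ge0,
\end{equation}
whenever $y(0)-\hat y(0)$ is small and compatible with the boundary condition.

Phan and Rodrigues \cite[Theorems 5.1 and 7.15]{PR} showed that a Riccati feedback, of dynamical type in the case of \eqref{sys-b}, achieves \eqref{goal}. They assume bounds on the linearization along $\hat y$ and on its remainder, and an approximation condition on the actuators. Their proof develops the scheme of \cite{BRS,KrR,BKR}. Null controls are obtained from an observability inequality, which rests on a Carleman estimate with singular weights. They are projected onto the actuators and concatenated, and dynamic programming then produces a feedback. Boundary controls require in addition a theory of solutions with data in space-time trace spaces, a control problem in a larger domain, and a second projection, in time.

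The shorter arguments we know of do not cover this theorem. For the explicit feedbacks of \cite{AT,KuR,Rod,AHR} the actuators are spread over $\Omega$ as part of the construction. The recent work \cite{XXZ} allows a prescribed region, but it also starts from null controllability, and its finite-dimensional feedbacks concern the self-adjoint autonomous case.

Here both systems are written, after linearization, as $\bL v=Bu$, where $\bL$ is a parabolic operator, and everything is deduced from the inequality
\begin{equation}\label{key-intro}
\int_s^\infty\bigl(|\p_tp|^2+|p|_{H^2}^2\bigr)\,\ed t\le C\int_s^\infty\bigl(|\bL^*p|^2+|B^*p|^2\bigr)\,\ed t .
\end{equation}
Since nothing has to vanish in finite time, \eqref{key-intro} needs only a bounded Carleman weight of the form $\sigma\phi(x)+\theta(t)$, and the computation is essentially the elliptic one. The passage to finitely many actuators is the absorption of one term. Next, \eqref{key-intro} says that its right-hand side is the square of a Hilbert norm. If $p$ represents the functional $r\mapsto(\xi,r(s))$ for this norm, then $\Pi(s)\xi\coloneqq p(s)$ is the solution of the Riccati equation. Apart from Sobolev space theory and the well-posedness of linear parabolic equations, the only result we quote is the existence of a function without critical points outside a given open set.

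The hypotheses of \cite{PR} imply ours, with two points of interpretation. The thresholds on the actuators in \cite{PR} contain an unspecified geometric constant, which we take large enough (Section~\ref{sS:PR}). For $d=1$ we measure the reaction coefficient in $L^2$ instead of $L^1$, since $L^1$ does not give strong solutions (Remark~\ref{R:d1}). The method also gives a polynomial bound on the number of actuators of a uniform partition (Section~\ref{sS:dim}), where the bound in \cite{PR} is exponential.

Several ideas are borrowed. The spatial weight, and the use of a Carleman inequality to define a scalar product, are due to Fursikov and Imanuvilov \cite{FI}. A weight that is finite and steep at the initial time appears, on a bounded interval, in Badra, Ervedoza and Guerrero \cite{BEG}. Recovering $\Pi$ from the adjoint state is Lions' decoupling \cite[Chapter III]{Lio}. The extended system for boundary controls comes from \cite{Bad,PR}. For autonomous systems, dual inequalities weaker than observability are known to characterize stabilizability \cite{TWX}.

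Section~\ref{S:red} puts the two systems in a common form. Section~\ref{S:adj} proves \eqref{key-intro}, Section~\ref{S:lin} constructs the feedback, and Section~\ref{S:traj} contains the main theorem. Section~\ref{S:act} discusses the condition on the actuators.

\medskip\noindent{\em Notation.}
We set $\R_s\coloneqq(s,+\infty)$, $H\coloneqq L^2(\Omega)$, $V\coloneqq H^1_0(\Omega)$, $\D(\Delta)\coloneqq V\cap H^2(\Omega)$, and $W(I,X,Y)\coloneqq\{v\in L^2(I,X)\mid\p_tv\in L^2(I,Y)\}$. The outward normal is $\mathbf n$. Without a subscript, $|\cdot|$ and $(\cdot,\cdot)$ are spatial $L^2$ (or Euclidean) norms and products, and $\|v\|^2\coloneqq\int_s^\infty|v|^2\,\ed t$. In $\|v\|_{\OO}$ the spatial integral is taken over $\OO$. Constants $C,C_i$ never depend on the initial time $s\ge0$ or on the initial state.

\section{Reduction to a common evolution equation}\label{S:red}
The substitution $\tau=\nu t$ turns $\nu$ into $1$. It divides $f$, $\lambda$ and the parameter $\varsigma$ below by $\nu$, and it replaces the pair $(\Pi,\RR)$ below by $(\nu\Pi,\nu^2\RR)$. As $\RR$ will be arbitrary, we assume from now on that $\nu=1$.

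Let $\hat b\coloneqq\p_2f(\hat y,\nabla\hat y)$ and $\hat a\coloneqq\p_1f(\hat y,\nabla\hat y)-\nabla\cdot\hat b$. Define the time-dependent remainder $\NN$ by
\[
f(\hat y+z,\nabla\hat y+\nabla z)-f(\hat y,\nabla\hat y)=\hat az+\nabla\cdot(\hat bz)-\NN(z).
\]
The actuators are functions $\Phi_i\in H$, or linearly independent functions $\Psi_i\in H^{3/2}(\Gamma)$. The difference $z\coloneqq y-\hat y$ will take values in $V_{\rm c}\coloneqq V$ in the internal case, and in $V_{\rm c}\coloneqq\{z\in H^1(\Omega)\mid z|_\Gamma\in\operatorname{span}\{\Psi_i\}\}$ in the boundary case.

\medskip\noindent{\em Assumption on the trajectory.} With $\bar d\coloneqq\max\{d,2\}$,
\begin{equation}\label{H1}
\hat a\in L^\infty(\R_0,L^{\bar d}),\qquad\hat b\in L^\infty(\R_0\times\Omega)^d,\qquad
\nabla\cdot\hat b\in\begin{cases}L^\infty(\R_0,L^2),&d\le3,\\L^\infty(\R_0\times\Omega),&d\ge4.\end{cases}
\end{equation}

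\noindent{\em Assumption on the nonlinearity.} Uniformly in time, for $z,\tilde z\in V_{\rm c}\cap H^2(\Omega)$ with $H^1$ norms at most $1$,
\begin{equation}\label{H2}
|\NN(z)-\NN(\tilde z)|\le C|z-\tilde z|_{H^1}\bigl(|z|_{H^2}+|\tilde z|_{H^2}\bigr)+C|z-\tilde z|_{H^2}\bigl(|z|_{H^1}+|\tilde z|_{H^1}\bigr).
\end{equation}
This is the assumption of \cite[Section 4]{PR}, restricted to the unit ball and read on the space where the solutions live.

\begin{remark}\label{R:d1}
In \cite{PR} the exponent is $d$ instead of $\bar d$. For $d=1$ that is too weak for solutions in $L^2_{\rm loc}(H^2)\cap C(H^1)$, even for the linearized equation. Indeed, let $\hat b=0$ and let $\hat a=\hat a(x)$ fail to be square integrable near a point where $z(0)\ne0$. Integrating the equation in time would give $\hat a\int_0^\tau z\,\ed t\in H$, which is false for small $\tau$.
\end{remark}

The decay rate is incorporated in the coefficients. We set $a\coloneqq\hat a-\frac\lambda2$, $b\coloneqq\hat b$, and
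\begin{gather*}
Kz\coloneqq az+\nabla\cdot(bz),\qquad K^*q\coloneqq aq-b\cdot\nabla q,\qquad L^*\coloneqq-\p_t-\Delta+K^*,\\
\Lambda\coloneqq1+|a|^2_{L^\infty(\R_0,L^{\bar d})}+|b|^2_{L^\infty(\R_0\times\Omega)}.
\end{gather*}

\subsection{Internal controls}
Let $U$ be a Hilbert space and let $B_0\in\LL(U,H)$ have range $\operatorname{span}\{\Phi_i\}$. We put
\[
(\HH,\VV,\DD)\coloneqq(H,V,\D(\Delta)),\qquad A\coloneqq-\Delta,\qquad\bA\coloneqq-\Delta+K,\qquad J\coloneqq1 .
\]

\subsection{Boundary controls}
Fix $\varsigma\in\R$ and any extensions $\widetilde\Psi_i\in H^2(\Omega)$ of the $\Psi_i$. Let $E\kappa\coloneqq\sum_i\kappa_i\widetilde\Psi_i$ and $\varsigma_\lambda\coloneqq\varsigma-\frac\lambda2$. The vector $\kappa\coloneqq u$ in \eqref{sys-b} becomes part of the state, and $\varkappa\coloneqq\dot\kappa+\varsigma\kappa\in U\coloneqq\R^M$ is the new control. We put
\begin{gather*}
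(\HH,\VV,\DD)\coloneqq(H\times\R^M,V\times\R^M,\D(\Delta)\times\R^M),\qquad J(x,\kappa)\coloneqq x+E\kappa,\\
A\coloneqq\begin{bmatrix}-\Delta&0\\0&1\end{bmatrix},\qquad
\bA\coloneqq\begin{bmatrix}-\Delta+K&(K-\Delta-\varsigma_\lambda)E\\0&\varsigma_\lambda\end{bmatrix},\qquad
B_0\coloneqq\begin{bmatrix}-E\\1\end{bmatrix}.
\end{gather*}
This is the extended system of \cite[Section 7.5]{PR}, with the signs that result from substituting $z=x+E\kappa$.

\subsection{The closed-loop system}
In both cases $J$ is an isomorphism from $\VV$ onto $V_{\rm c}$, and from $\DD$ onto $V_{\rm c}\cap H^2(\Omega)$. Let $\MM=1$ or $\MM=A^{1/2}$, let $\RR\in\LL(U)$ be self-adjoint, positive and invertible, and set
\[
B\coloneqq B_0\RR^{-1/2},\qquad\bL\coloneqq\p_t+\bA,\qquad\bL^*\coloneqq-\p_t+\bA^*.
\]
The Riccati equation is
\begin{equation}\label{ric}
\dot\Pi-\Pi\bA-\bA^*\Pi-\Pi BB^*\Pi+\MM^2=0,\qquad t\ge0,
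\end{equation}
and the feedback rules for \eqref{sys-i} and \eqref{sys-b} are, respectively,
\begin{equation}\label{feed}
\textstyle\sum_iu_i\Phi_i=B_0\RR^{-1}B_0^*\Pi z\qquad\text{and}\qquad\dot\kappa+\varsigma\kappa=-\RR^{-1}B_0^*\Pi(z-E\kappa,\kappa).
\end{equation}
In the second rule $\kappa(0)$ is determined by $z(0)|_\Gamma=\sum_i\kappa_i(0)\Psi_i$. In the variable $v\coloneqq\ex^{\lambda t/2}J^{-1}z$, either closed-loop system reads
\begin{equation}\label{closed}
\bL v+BB^*\Pi v=F(v),\qquad F(v)\coloneqq\ex^{\lambda t/2}\NN(\ex^{-\lambda t/2}Jv),
\end{equation}
where $F$ is given the second component $0$ in the boundary case. Thus \eqref{goal} amounts to $|v(t)|_\VV\le C|v(0)|_\VV$.

\subsection{Linear well-posedness}\label{sS:wp}
Write $W^1(I)\coloneqq W(I,\VV,\VV')$, $W^2(I)\coloneqq W(I,\DD,\HH)$, and $W^j_s\coloneqq W^j(\R_s)$. The spaces $W^1_s$ and $W^2_s$ embed in the continuous functions vanishing at infinity, with values in $\HH$ and in $\VV$ respectively. For $x,p\in W^1((s,T))$ and $T\le\infty$ we have Green's formula
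\begin{equation}\label{green}
(x,p)\big|_s^T=\int_s^T\bigl(\langle\bL x,p\rangle-\langle\bL^*p,x\rangle\bigr)\,\ed t .
\end{equation}
The embedding $H^2\subset L^\infty$ is compact for $d\le3$, and $V\subset L^{2d/(d-2)}$ for $d\ge4$. By \eqref{H1} we can therefore fix $\gamma>0$ such that $A_1\coloneqq\bA-A$ satisfies $|A_1x|+|A_1^*x|\le\frac12|(A+\gamma)x|$ on $\DD$. The classical theory \cite{LM} then gives the following isomorphisms, with bounds independent of $s$:
\begin{align}
x\mapsto((\bL+\gamma)x,x(s))&\colon& W^1_s&\to L^2(\R_s,\VV')\times\HH,& W^2_s&\to L^2(\R_s,\HH)\times\VV,\label{iso}\\
\bL^*+\gamma&\colon& W^1_s&\to L^2(\R_s,\VV'),& W^2_s&\to L^2(\R_s,\HH).\label{iso*}
\end{align}
(For $A_1=0$, expand in eigenfunctions of $A$. A Neumann series gives the general case; in $\VV'$ one first interpolates between the bounds for $A_1$ and $A_1^*$.) On bounded intervals, the forward problem for $\bL$ and the backward problem for $\bL^*$ are uniquely solvable in the same classes. This remains true if a bounded, weakly measurable family in $\LL(\HH)$ is added to $\bA$.

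\section{An inequality for the adjoint system}\label{S:adj}
Fix a nonempty open subset $\OO$ of $\Omega$ in the internal case, or of $\Gamma$ in the boundary case. For $q\in\D(\Delta)$ we write
\[
\begin{array}{llll}
(\omega_0,\Gamma_0)\coloneqq(\OO,\emptyset),\quad& q_\OO\coloneqq q|_\OO,& m(q)\coloneqq\bigl((q,\Phi_i)\bigr)_{i=1}^M&\text{(internal case)},\\[3pt]
(\omega_0,\Gamma_0)\coloneqq(\emptyset,\OO),& q_\OO\coloneqq\pn q|_\OO,\quad& m(q)\coloneqq\bigl((\pn q,\Psi_i)_{L^2(\Gamma)}\bigr)_{i=1}^M\quad&\text{(boundary case)}.
\end{array}
\]
The letters $D,D_i$ denote constants depending only on $(\Omega,\OO)$.

\subsection{A Carleman inequality with a bounded weight}
Given a ball compactly contained in a smooth bounded connected open set, there is a function, smooth up to the boundary, which is positive inside the set, vanishes on its boundary, and has no critical point outside the ball (\cite[Lemma 1.1]{FI}, \cite[Lemma 2.68]{Cor}). In the internal case we apply this to $\Omega$ and a ball in $\OO$. In the boundary case we first push $\Gamma$ outwards within $\OO$, and take the ball in the added part. Either way we obtain $\psi\in C^\infty(\overline\Omega)$ with
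\[
\psi\ge0,\qquad\nabla\psi\ne0\ \text{ on }\overline\Omega\setminus\omega_0,\qquad\pn\psi\le0\ \text{ on }\Gamma\setminus\Gamma_0 .
\]
Let $c$ bound the norm of the Hessian $\psi''$, and set $\phi\coloneqq\ex^{\mu\psi}$ and $\rho\coloneqq(2c+1)\mu\phi$. Since $\phi''=\mu\phi(\psi''+\mu\nabla\psi\otimes\nabla\psi)$, we can fix $\mu\ge1$ so large that
\begin{equation}\label{convex}
\begin{aligned}
2\phi''(\xi,\xi)+\rho|\xi|^2&\ge|\xi|^2&&\text{on }\overline\Omega,\text{ for }\xi\in\R^d,\\
2\phi''(\nabla\phi,\nabla\phi)-\rho|\nabla\phi|^2&\ge\mu^3\phi^3|\nabla\psi|^2\bigl(2\mu|\nabla\psi|^2-4c-1\bigr)\ge1&&\text{on }\overline\Omega\setminus\omega_0 .
\end{aligned}
\end{equation}
With $\alpha\coloneqq\max|\nabla\phi|^2$ and a parameter $\sigma\ge1$, let $\theta(t)\coloneqq-\alpha^2\sigma\ex^{-\sigma(t-s)/\alpha}$. For $t\ge s$,
\[
-\alpha^2\sigma\le\theta\le0,\qquad0\le\dot\theta\le\dot\theta(s)=\alpha\sigma^2,\qquad\ddot\theta\ge-\sigma^3 .
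\]

\begin{lemma}\label{L:carl}
Assume \eqref{H1}. There are $D_0,D\ge1$ such that, for $\sigma=D_0\Lambda$ and $q\in W(\R_s,\D(\Delta),H)$, the function $w\coloneqq\ex^{\sigma\phi+\theta}q$ satisfies
\begin{equation}\label{carl}
\begin{split}
[w]^2&\coloneqq\sigma^3\|w\|^2+\sigma\|\nabla w\|^2+\sigma^{-1}\|\Delta w\|^2\\
&\le D\bigl(\|\ex^{\sigma\phi+\theta}L^*q\|^2+\sigma^3\|w\|^2_{\omega_0}+\sigma\|\pn w\|^2_{\Gamma_0}\bigr).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
We have $h\coloneqq\ex^{\sigma\phi+\theta}(\p_t+\Delta)q=Sw+\p_tw-\sigma Yw$, where
\[
Sw\coloneqq\Delta w+(\sigma^2|\nabla\phi|^2-\dot\theta)w,\qquad Yw\coloneqq2\nabla\phi\cdot\nabla w+(\Delta\phi)w .
\]
Dropping $\|\p_tw-\sigma Yw\|^2$ and completing a square,
\[
\|h\|^2\ge\|Sw+\sigma\rho w\|^2-\sigma^2\|\rho w\|^2+2\int_s^\infty(Sw,\p_tw)\,\ed t-2\sigma\int_s^\infty(Sw,Yw+\rho w)\,\ed t .
\]
The time derivative enters only through
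\[
2\int_s^\infty(Sw,\p_tw)\,\ed t=|\nabla w(s)|^2+\sigma^2\!\int_\Omega(\alpha-|\nabla\phi|^2)w(s)^2+\int_s^\infty\ddot\theta|w|^2\,\ed t\ge-\sigma^3\|w\|^2 .
\]
At a fixed time we integrate by parts, using $w=0$ and $\nabla w=(\pn w)\mathbf n$ on $\Gamma$:
\begin{align*}
-(Sw,Yw)&=\int_\Omega\Bigl(2\phi''(\nabla w,\nabla w)+\bigl(2\sigma^2\phi''(\nabla\phi,\nabla\phi)-\tfrac12\Delta^2\phi\bigr)w^2\Bigr)-\int_\Gamma\pn\phi\,(\pn w)^2,\\
-(Sw,\rho w)&=\int_\Omega\Bigl(\rho|\nabla w|^2+\bigl(\rho\dot\theta-\sigma^2\rho|\nabla\phi|^2-\tfrac12\Delta\rho\bigr)w^2\Bigr).
\end{align*}
Now $\rho\dot\theta\ge0$, and $\pn\phi\le0$ outside $\Gamma_0$. So \eqref{convex} gives
\[
\|Sw+\sigma\rho w\|^2+2\sigma\|\nabla w\|^2+(\sigma^3-D\sigma^2)\|w\|^2\le\|h\|^2+D\sigma^3\|w\|^2_{\omega_0}+D\sigma\|\pn w\|^2_{\Gamma_0}.
\]
Since $\|\Delta w\|\le\|Sw+\sigma\rho w\|+D\sigma^2\|w\|$, for large $\sigma$ this is \eqref{carl} with $h$ in place of $\ex^{\sigma\phi+\theta}L^*q$.

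It remains to add $K^*q$. We use the Sobolev inequality if $d\ne2$, and Agmon's inequality $|w|_{L^\infty}^2\le D|w||\Delta w|$ if $d=2$, to obtain
\[
|\ex^{\sigma\phi+\theta}K^*q|=|aw-b\cdot(\nabla w-\sigma w\nabla\phi)|\le D\Lambda^{1/2}\bigl(\sigma|w|+|\nabla w|+\sigma^{-1}|\Delta w|\bigr).
\]
Hence $\|\ex^{\sigma\phi+\theta}K^*q\|^2\le D\Lambda\sigma^{-1}[w]^2$, which is absorbed when $D_0$ is large.
\end{proof}

As $|\sigma\phi+\theta|\le D\sigma$, removing the weight from \eqref{carl} gives a constant $D_1$ such that
\begin{equation}\label{unweighted}
\|\Delta q\|\le\ex^{D_1\Lambda}\bigl(\|L^*q\|+\|q_\OO\|\bigr).
\end{equation}

\subsection{Finitely many actuators}
We measure the actuators by what they fail to detect on $\OO$, as in the completeness defect of \cite{Chu}.

\medskip\noindent{\em Assumption on the actuators.}
\begin{equation}\label{H3}
\delta\coloneqq\sup\bigl\{|q_\OO|\ \big|\ q\in\D(\Delta),\ |\Delta q|\le1,\ m(q)=0\bigr\}\le\tfrac12\ex^{-D_1\Lambda}.
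\end{equation}

\begin{corollary}\label{C:finite}
Under \eqref{H1} and \eqref{H3}, every $q\in W(\R_s,\D(\Delta),H)$ satisfies
\begin{equation}\label{finite}
\|\Delta q\|+\|\p_tq\|\le C\bigl(\|L^*q\|+\|m(q)\|\bigr).
\end{equation}
\end{corollary}

\begin{proof}
Since $m$ has finite rank, we can write $q=q_0+q_1$ with $m(q_0)=0$ and $|\Delta q_1|\le C|m(q)|$. Thus $|q_\OO|\le\delta|\Delta q|+C|m(q)|$, and the first term is absorbed in \eqref{unweighted}. Finally, $\|\p_tq\|\le\|L^*q\|+C\|\Delta q\|$.
\end{proof}

\begin{proposition}\label{P:key}
Assume \eqref{H1} and \eqref{finite}. Then, for both types of control,
\begin{align}
|p|_{W^2_s}&\le C\bigl(\|\bL^*p\|+\|B^*p\|\bigr),&&p\in W^2_s,\label{key2}\\
|p|_{W^1_s}&\le C\bigl(\|A^{-1/2}\bL^*p\|+\|B^*p\|\bigr),&&p\in W^1_s.\label{key1}
\end{align}
\end{proposition}

\begin{proof}
In the internal case each $\Phi_i$ is in the range of $B$. So $|m(q)|\le C|B^*q|$, and \eqref{key2} follows from \eqref{finite}.

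In the boundary case let $p=(q,k)$, $\ell\coloneqq B_0^*p=k-E^*q$, and $\Sigma\coloneqq\|\bL^*p\|+\|B^*p\|$. The components of $\bL^*p$ are
\[
h_1=L^*q,\qquad h_2=-\dot k+\varsigma_\lambda\ell+((K-\Delta)E)^*q .
\]
Multiplying $h_1$ by the $\widetilde\Psi_i$ and integrating by parts gives $E^*h_1=-E^*\p_tq-m(q)+((K-\Delta)E)^*q$. Therefore
\[
m(q)=\dot\ell-\varsigma_\lambda\ell+h_2-E^*h_1 .
\]
Averaging in time removes the derivative: $\bar q(t)\coloneqq\frac1\tau\int_t^{t+\tau}q$ satisfies $\|m(\bar q)\|\le C(1+\tau^{-1})\Sigma$. By the trace theorem and interpolation, for every $\varepsilon>0$,
\[
\|m(q-\bar q)\|\le\varepsilon\|\Delta(q-\bar q)\|+C_\varepsilon\|q-\bar q\|\le2\varepsilon\|\Delta q\|+C_\varepsilon\tau\|\p_tq\| .
\]
Choosing first $\varepsilon$ and then $\tau$ small, we get $\|\Delta q\|+\|\p_tq\|\le C\Sigma$ from \eqref{finite}. The identity $k=\ell+E^*q$ and the formula for $h_2$ then bound $\|k\|$ and $\|\dot k\|$. This proves \eqref{key2}.

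For $p\in W^1_s$, let $r\coloneqq\gamma(\bL^*+\gamma)^{-1}p\in W^2_s$. Then $(\bL^*+\gamma)(p-r)=\bL^*p$, so $|p-r|_{W^1_s}\le C\|A^{-1/2}\bL^*p\|$ by \eqref{iso*}. Also $\bL^*r=\gamma(p-r)$, so \eqref{key2} gives $|r|_{W^2_s}\le C(\|p-r\|+\|B^*p\|)$. Adding the two bounds proves \eqref{key1}.
\end{proof}

\section{Stabilization of the linearized system}\label{S:lin}
By a solution of \eqref{ric} we mean a bounded, weakly continuous family $\Pi(t)\in\LL(\HH)$, $t\ge0$, of self-adjoint nonnegative operators such that, in the sense of distributions,
\begin{equation}\label{ric-form}
\tfrac{\ed}{\ed t}(\Pi v,v)=2(\bL v,\Pi v)+|B^*\Pi v|^2-|\MM v|^2\qquad\text{for all }T>0,\ v\in W^2((0,T)).
\end{equation}
For constant $v$ this is the usual weak form of \eqref{ric}. That case implies the general one, by polarization, the product rule, and the density of finite sums $\sum_jc_j(t)v_j$ with $c_j$ smooth and $v_j\in\DD$.

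\subsection{The feedback operator}
\begin{proposition}\label{P:ric}
If \eqref{key2} and \eqref{key1} hold, then \eqref{ric} has a solution, and it is positive definite.
\end{proposition}

\begin{proof}
Step 1: {\em definition of $\Pi$.} Let $\XX_s\coloneqq W^2_s$ if $\MM=1$, and $\XX_s\coloneqq W^1_s$ if $\MM=A^{1/2}$. By hypothesis,
\[
\form pr_s\coloneqq\int_s^\infty\bigl((\MM^{-1}\bL^*p,\MM^{-1}\bL^*r)+(B^*p,B^*r)\bigr)\,\ed t
\]
is an equivalent scalar product on $\XX_s$, uniformly in $s$. For $\xi\in\HH$, the Riesz theorem gives a unique $p=p_{s,\xi}\in\XX_s$ with
\begin{equation}\label{riesz}
\form pr_s=(\xi,r(s))\qquad\text{for all }r\in\XX_s .
\end{equation}
Set $\Pi(s)\xi\coloneqq p(s)$. From $(\xi,\Pi(s)\xi')=\form{p_{s,\xi}}{p_{s,\xi'}}_s$ we see that $\Pi(s)$ is self-adjoint, positive definite, and bounded uniformly in $s$. Every element of $\XX_s$ extends to one of $\XX_0$ by reflection. Hence $(\Pi(s)\xi,\xi)=\sup_{r\in\XX_0}\{2(\xi,r(s))-\form rr_s\}$ is a supremum of continuous functions of $s$, and $\Pi$ is weakly measurable.

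\smallskip\noindent
Step 2: {\em $x\coloneqq\MM^{-2}\bL^*p$ is a closed-loop trajectory.} We claim that $x\in W^1_s$ and
\begin{equation}\label{ham}
\bL x=-BB^*p,\qquad x(s)=\xi,\qquad p(t)=\Pi(t)x(t)\quad\text{for }t\ge s .
\end{equation}
By \eqref{iso} there is $\tilde x\in W^1_s$ with $(\bL+\gamma)\tilde x=\gamma x-BB^*p$ and $\tilde x(s)=\xi$. Comparing \eqref{green} with \eqref{riesz} gives $\int_s^\infty(x-\tilde x,(\bL^*+\gamma)r)\,\ed t=0$ for all $r\in W^2_s$. So $x=\tilde x$ by \eqref{iso*}, which proves the first two identities. Formula \eqref{green} on $\R_t$ now reads $\form pr_t=(x(t),r(t))$ for $r\in\XX_t$. Thus $p|_{\R_t}=p_{t,x(t)}$, which proves the third.

\smallskip\noindent
Step 3: {\em the Riccati equation.} Given $v\in W^2((0,T))$, let $r\in W^1((0,T))$ solve
\[
\bL^*r+\Pi BB^*r=\MM^2v-\Pi\bL v,\qquad r(T)=\Pi(T)v(T).
\]
Take $s\in[0,T)$, $\xi\in\HH$, and $(x,p)$ as above. By \eqref{green} and \eqref{ham},
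\[
(x,r)\big|_s^T=\int_s^T\bigl((\bL v,p)-(\MM^2v,x)\bigr)\,\ed t=(v,p)\big|_s^T .
\]
The terms at $T$ coincide, so $(\xi,r(s))=(v(s),\Pi(s)\xi)$. Hence $r=\Pi v$ on $[0,T]$. Formula \eqref{green} for the pair $(v,r)$ is then \eqref{ric-form}. Taking $v\in\DD$ constant shows that $\Pi v$ is continuous, so $\Pi$ is strongly continuous by density.
\end{proof}

\subsection{The closed-loop estimate}
\begin{lemma}\label{L:closed}
Let $\Pi$ solve \eqref{ric}. For $\xi\in\VV$ and $h\in L^2(\R_s,\HH)$, the solution of $\bL v+BB^*\Pi v=h$, $v(s)=\xi$, belongs to $W^2_s$, and $|v|_{W^2_s}\le C(|\xi|_\VV+\|h\|)$.
\end{lemma}

\begin{proof}
By \eqref{ric-form}, $\frac{\ed}{\ed t}(\Pi v,v)+|\MM v|^2\le2(h,\Pi v)\le\frac12|\MM v|^2+C|h|^2$. Since $\Pi\ge0$, integration gives $\|v\|\le C(|\xi|+\|h\|)$. Now apply \eqref{iso} to $(\bL+\gamma)v=h+\gamma v-BB^*\Pi v$.
\end{proof}

\begin{corollary}\label{C:unique}
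Equation \eqref{ric} has at most one solution, and this solution gives the optimal cost: for $\xi\in\VV$,
\[
(\Pi(s)\xi,\xi)=\min\bigl\{\|\MM v\|^2+\|u\|^2\ \big|\ v\in W^2_s,\ u\in L^2(\R_s,U),\ \bL v=Bu,\ v(s)=\xi\bigr\}.
\]
\end{corollary}

\begin{proof}
Integrating \eqref{ric-form} gives $\|\MM v\|^2+\|u\|^2=(\Pi(s)\xi,\xi)+\|u+B^*\Pi v\|^2$. The choice $u=-B^*\Pi v$ is admissible by Lemma~\ref{L:closed}. The minimum does not involve $\Pi$, so it determines $\Pi$.
\end{proof}

In particular, our feedback is the linear-quadratic one considered in \cite{PR}.

\section{Local stabilization to trajectories}\label{S:traj}
\begin{theorem}\label{T:main}
Let $\lambda>0$ and let $\hat y$ be an uncontrolled solution satisfying \eqref{H1} and \eqref{H2}. Let the internal or boundary actuators satisfy \eqref{H3}, or only its consequence \eqref{finite}. Then \eqref{ric} has a unique solution $\Pi$, and there are $\epsilon,C>0$ with the following property. If
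\[
y_0-\hat y(0)\in V_{\rm c}\qquad\text{and}\qquad|y_0-\hat y(0)|_{H^1}<\epsilon,
\]
then system \eqref{sys-i}, respectively \eqref{sys-b}, with the feedback \eqref{feed} and $y(0)=y_0$, has exactly one solution with
\[
y-\hat y\in L^2_{\rm loc}([0,+\infty),H^2(\Omega))\cap C([0,+\infty),V_{\rm c}).
\]
This solution satisfies \eqref{goal}. The constants depend on $\hat y$ only through the bounds in the assumptions.
\end{theorem}

\begin{proof}
The operator $\Pi$ is given by Propositions~\ref{P:key} and~\ref{P:ric}, and it is unique by Corollary~\ref{C:unique}. We have to solve \eqref{closed} with $v(0)=\xi\coloneqq J^{-1}(y_0-\hat y(0))$.

For $T\le\infty$, let $\ZZ_T$ be the space of bounded continuous functions $[0,T)\to\VV$ that lie in $L^2((0,T),\DD)$, with the sum of the two norms. Let $\mathcal T(v)$ solve the problem of Lemma~\ref{L:closed} with $s=0$ and $h=F(v)$, extended by zero after $T$. That lemma, \eqref{H2}, and $\ex^{-\lambda t/2}\le1$ give constants $C_0,C_1\ge1$ and $R_0>0$, independent of $T$, such that
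\begin{align*}
|\mathcal T(v)|_{\ZZ_T}&\le C_0|\xi|_\VV+C_1|v|_{\ZZ_T}^2,\\
|\mathcal T(v)-\mathcal T(\tilde v)|_{\ZZ_T}&\le C_1\bigl(|v|_{\ZZ_T}+|\tilde v|_{\ZZ_T}\bigr)|v-\tilde v|_{\ZZ_T},
\end{align*}
whenever $v$ and $\tilde v$ have norms at most $R_0$. Set $R\coloneqq\min\{R_0,\frac1{4C_1}\}$, and choose $\epsilon$ so that $C_0|\xi|_\VV\le R/2$. Then $\mathcal T$ is a contraction of the closed ball of radius $R$ of $\ZZ_\infty$. Its fixed point satisfies $|v|_{\ZZ_\infty}\le\frac43C_0|\xi|_\VV$, which gives \eqref{goal}.

Let $\tilde v$ be any solution in the stated class. The function $T\mapsto|\tilde v|_{\ZZ_T}$ is continuous, and it tends to $|\xi|_\VV\le R/2$ as $T\to0$. As long as it is at most $R$, we have $\tilde v=\mathcal T(\tilde v)$ on $(0,T)$, so it is at most $3R/4$. Hence $\tilde v$ lies in the ball, and $\tilde v=v$.
\end{proof}

\section{On the condition on the actuators}\label{S:act}
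The proof of the theorem is complete. This section shows which families of actuators it covers.

\subsection{The conditions of Phan and Rodrigues}\label{sS:PR}
The hypotheses of \cite[Theorem 3.12 and Proposition 7.12]{PR} involve thresholds $\Upsilon$ and $\Upsilon_\Gamma$. Both are at least a constant multiple of $\ex^{\widehat D\Lambda}$. Here $\widehat D$ comes from an observability inequality: it depends only on the geometry and on a cut-off function $\chi$, it is not specified, and any larger value is admissible. We check that these hypotheses imply \eqref{H3} once $\widehat D$ is large in terms of the same data; we do not compare numerical values of the constants. Below, $c$ depends only on those data. The case $(a,b)=0$, which \cite{PR} treats apart, needs no hypothesis, since \eqref{finite} then holds without the term $m(q)$.

\medskip\noindent{\em Internal controls.} In \cite{PR}, $\Phi_i=1_\omega\chi\widehat\Phi_i$ and $B_0=1_\omega\chi P_M1_\omega$. Here $P_M$ is the orthogonal projection in $H$ onto $\operatorname{span}\{\widehat\Phi_i\}$, and $\chi$ is smooth and not identically zero on the open set $\omega$. The hypothesis is
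\[
|1_\omega\chi(1-P_M)1_\omega|^2_{\LL(H,V')}\le\Upsilon^{-1}.
\]
Take a ball $\OO\subset\omega$ on which $|\chi|$ has a positive lower bound. If $m(q)=0$, then $P_M(1_\omega\chi q)=0$. So $1_\omega\chi q$ is the image of $q$ under the adjoint of the operator above, and $|1_\omega\chi q|\le\Upsilon^{-1/2}|q|_V$. Hence $\delta\le c\Upsilon^{-1/2}$.

\medskip\noindent{\em Boundary controls.} Now $\chi\ne0$ is smooth and supported in the closure of an open set $\Gamma_{\rm c}\subseteq\Gamma$. For a bounded interval $I$, let $G^2$ and $G^1$ be the spaces of lateral traces of $W(I,H^2,H)$ and $W(I,H^1,V')$, with the quotient norms. The hypothesis provides, for each $\zeta\in G^2$ supported in $\Gamma_{\rm c}$, functions $u_i(t)$ (given by projections) such that
\[
\bigl|\chi\zeta-\textstyle\sum_iu_i\Psi_i\bigr|_{G^1}\le\Upsilon_\Gamma^{-1/2}|\zeta|_{G^2}.
\]
Fix $\eta\in C_c^\infty(\Gamma_{\rm c}\cap\{\chi\ne0\})$ equal to $1$ on a nonempty open set $\OO$. For $\beta\in H^{3/2}(\Gamma)$ take $\zeta\coloneqq\chi^{-1}\eta\beta$, constant in time. Then $|\zeta|_{G^2}\le c|I|^{1/2}|\beta|_{H^{3/2}}$, while $|\cdot|_{L^2(I\times\Gamma)}\le c|\cdot|_{G^1}$. If $m(q)=0$ and $|\Delta q|\le1$, pairing with $\pn q$ over $I\times\Gamma$ gives
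\[
|(\eta\pn q,\beta)_{L^2(\Gamma)}|\le c\Upsilon_\Gamma^{-1/2}|\beta|_{H^{3/2}}.
\]
So $\eta\pn q$ has norm at most $c\Upsilon_\Gamma^{-1/2}$ in $H^{-3/2}(\Gamma)$, and at most $c$ in $H^{1/2}(\Gamma)$. By interpolation, $\delta\le c\Upsilon_\Gamma^{-1/8}$.

\medskip
Since $\Lambda\ge1$, in both cases \eqref{H3} holds for large $\widehat D$. Thus Theorem~\ref{T:main} yields \cite[Theorems 5.1 and 7.15]{PR}, read as in Remark~\ref{R:d1} when $d=1$.

\subsection{The number of actuators}\label{sS:dim}
Let $n\coloneqq d$ in the internal case and $n\coloneqq d-1\ge1$ in the boundary case. Let $\OO$ be a rectangle in $\Omega$, or the image of a rectangle relatively compact in the domain of a parametrization of $\Gamma$. Dividing each side into $N$ equal parts gives $M=N^n$ cells $\OO_i$. Suppose that the actuators, denoted $\Theta_i$ in both cases, satisfy
\[
0\le\Theta_i\le1_{\OO_i},\qquad\textstyle\int\Theta_i\ge\frac12|\OO_i| .
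\]
Examples are the indicator functions of the cells in the internal case, and smooth bumps in the boundary case. For such actuators it pays to absorb before removing the weight. The use of local averages is as in \cite{AT}.

\begin{proposition}\label{P:poly}
Assume \eqref{H1}. There is $D_2$ such that the actuators above satisfy \eqref{finite} if $N\ge D_2\Lambda$ in the internal case, and if $N\ge D_2\Lambda^2$ in the boundary case.
\end{proposition}

\begin{proof}
Let $\sigma=D_0\Lambda$ and $w$ be as in Lemma~\ref{L:carl}, and let $N\ge\sigma$. Then $\sigma\phi$ oscillates by at most $D$ on each cell. So the probability density $\pi_i$ proportional to $\ex^{-\sigma\phi}\Theta_i$ is at most $DN^n$. Since $w_\OO=\ex^{\sigma\phi+\theta}q_\OO$, we have $|\int w_\OO\pi_i|\le C|m(q)|$. Subtracting these means and using Jensen's inequality, at a fixed time,
\[
|w_\OO|^2\le C|m(q)|^2+DN^n\sum_i\iint_{\OO_i\times\OO_i}\bigl(w_\OO(x)-w_\OO(x')\bigr)^2\,\ed x\,\ed x' .
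\]
In the internal case the last term is at most $DN^{-2}|\nabla w|^2$, by the Poincar\'e inequality on each cell. In the boundary case $N^n\le DN^{-1}|x-x'|^{-n-1}$ on each cell, so this term is at most $DN^{-1}|\pn w|^2_{H^{1/2}(\Gamma)}\le DN^{-1}|\Delta w|^2$.

The term on $\OO$ in \eqref{carl} is therefore at most $C\|m(q)\|^2$ plus $D\sigma^2N^{-2}[w]^2$ or $D\sigma^2N^{-1}[w]^2$, respectively. For large $D_2$ the multiple of $[w]^2$ is absorbed. Removing the weight and using $\|\p_tq\|\le\|L^*q\|+C\|\Delta q\|$ gives \eqref{finite}.
\end{proof}

Thus Theorem~\ref{T:main} applies with $O(\Lambda^d)$ internal or $O(\Lambda^{2(d-1)})$ boundary actuators in any prescribed region. A polynomial bound is conjectured in \cite{KrR} and \cite[Sections 3.4 and 7.6]{PR}, and Proposition~\ref{P:poly} gives one for these families. In the internal case its degree in the norm of $(a,b)$ is $2d$. We do not reach the degree $d$ that \cite[Theorem 3.13]{PR} obtains when the control acts on all of $\Omega$.

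\end{document}
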